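\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{\bf Distributed Principal Component Analysis with Faulty Machines: The Exact Price of Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A few rounds of communication allow $K$ machines to find a principal component that none of them can detect alone. We determine how much of this ability survives when a fraction $\varepsilon$ of the machines is Byzantine. In the $p$-dimensional Gaussian spiked model, let $1/\theta$ be the number of machines whose pooled data reach the phase transition. Recovering the spike takes $\theta^{-1}(1-\varepsilon)^{-(1+o(1))/\theta}$ messages of $p$ bits, up to a factor $\log^2p$, as long as this number is below a small fixed power of $p$. This is the cost of drawing random groups of $1/\theta$ machines until one group is entirely honest. The lower bound holds for every interactive protocol, whatever its messages contain. It yields the exact signal threshold and the exact breakdown point of communication-efficient PCA. The proof rests on a structure theorem: after a cheap refinement, an arbitrary message leaves a Gaussian posterior for the spike.
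\end{abstract}

\section{Introduction}

Principal component analysis (PCA) has a sharp limit in high dimensions. Suppose that $n$ observations have covariance $I_p+l\,uu^\top$ and that $p/n\to c$. The leading sample eigenvector is then correlated with $u$ only if $l>\sqrt c$ \citep{bbp,paul}.

If $K$ machines hold $n$ observations each, pooling lowers the threshold to $\sqrt{c/K}$, but it requires sending whole matrices. The one-round method of \citet{fan} sends only local eigenvectors, and it relies on each machine being above its own threshold. Multi-round methods were developed by \citet{garber} and \citet{chen}. Recently, \citet{li} singled out the interval $\sqrt{c/K}<l\le\sqrt c$, which they call the local phase transition gap. They close it by rounds of consensus, in which the machines multiply a shared estimate by their shifted covariance matrices. Their motivating example is a large network of phones and personal computers, each with little data.

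In such a network some machines will report false answers. The standard model for this is Byzantine failure, where the faulty machines collude and know the whole state of the system \citep{lamport,csx}. Existing Byzantine-robust PCA methods make little progress into the gap. The methods of \citet{cd} and \citet{sv} need each honest machine to estimate $u$ on its own. \citet{sv} also pool small groups of machines, but most groups must be fault-free, which limits their size to order $1/\varepsilon$. Their guarantee for a robust power method requires $n\gtrsim p^2$. Similarly, \citet{yin} show that faulty machines can trap robust gradient methods at saddle points. These findings concern particular algorithms, and they leave open whether a better protocol could close the gap.

Known lower bounds do not decide the question. Those for eigenvector computation and related problems \citep{simchowitz,dagan,dudeja} have no faulty machines. \citet{acharya} and \citet{cheu} show that communication and privacy constraints magnify the effect of manipulation in problems such as discrete distribution estimation. PCA poses a different difficulty, because interaction amplifies any trace of the signal geometrically, and an attack must suppress every way of doing so.

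\subsection{Problem Formulation}

Machine $k\in[K]$ holds a matrix $X_k\in\R^{n\times p}$ with sample covariance $\tilde\Sigma_k=X_k^\top X_k/n$. All rows are independent $N(0,\Sigma)$, where $\Sigma=I+l\,uu^\top$, the strength $l$ is known, and $u$ is an unknown unit vector. The local signal-to-noise ratio is
$$\theta:=nl^2/p .$$
The gap is the range $1/K<\theta\le1$, and it takes $1/\theta$ machines to reach the phase transition.

A \emph{protocol with $N$ messages} runs in $N$ steps. At each step the central machine picks a local machine, sends it anything, and receives at most $p$ bits. An honest reply may be any function of the machine's data, of what it has received, and of its private coins. All choices may be adaptive and randomized, and computation is free. At the end the central machine outputs a unit vector $\hat u$. A longer reply counts as several messages, so a vector sent to polynomial precision costs $O(\log p)$ messages. For example, $T$ rounds of the algorithm of \citet{li} cost $O(KT\log p)$ messages.

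At most $\varepsilon K$ machines are \emph{faulty}. The faulty set is chosen independently of the data and of the protocol's coins. Its members know $u$, all the data and everything that has happened so far, and they reply arbitrarily. An \emph{attack} is a choice of this set and of its behavior.

\subsection{Main Contributions and Notations}

A naive defense is to draw random coalitions of about $1/\theta$ machines and let each one run the power method. A coalition is entirely honest with probability about $(1-\varepsilon)^{1/\theta}$. We prove that no protocol improves on this exponent, for every budget up to a fixed power of $p$. For fixed $\varepsilon$, the threshold with $N$ messages is therefore
$$l_*=\sqrt{\frac{c\,\log\{1/(1-\varepsilon)\}}{\log N}} .$$
Under the budgets used in distributed PCA, $K$ machines are worth only $\log K/\log\{1/(1-\varepsilon)\}$ trusted ones, and almost all of the gap reopens.

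The lower bound has two ingredients. The first shows that arbitrary messages act on the posterior of $u$ like linear maps (Theorem \ref{thm:gauss}). The refinement it uses is in the spirit of the density-restoring partitions of \citet{gpw} and the measure decompositions of \citet{austin} and \citet{eldan}. The second is an online attack, driven by Poisson clocks, that stabilizes any network of such maps at the optimal rate (Proposition \ref{prop:flow}). To our knowledge both results are new.

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|$ and $\ip\cdot\cdot$ for the Euclidean norm and inner product. The density of $N(0,G)$ is $\varphi_G$, and $\varphi=\varphi_I$. The vector $\zeta$ is always standard Gaussian. The constant $C$ may change between lines, and $a\lesssim b$ means $a\le Cb$. Limits are taken as $p\to\infty$, and ``with high probability'' means with probability tending to one.

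\section{Methodology}

The protocol uses a robust version of one consensus round, based on the directional medians of \citet{lm}. Let $\mathcal C$ be a set of machines and let $V$ have orthonormal columns. Each $k\in\mathcal C$ is asked for $\tilde\Sigma_kV$ and reports a matrix $Z_k$. The central machine chooses
$$\hat Z\in\arg\min_Z\ \sup_{\|w\|=\|a\|=1}\Big|w^\top Za-\operatorname*{median}_{k\in\mathcal C}\,w^\top Z_ka\Big| .$$
We denote the leading left singular vector of $\hat Z-V$ by $\textsc{Vote}(\mathcal C,V)$.

\begin{algorithm}[h]
\caption{Distributed PCA by random coalitions, with slack $\delta\in(0,1)$.}\label{alg}
\begin{algorithmic}[1]
\STATE Set $g=\lceil(1+\delta/2)/\theta\rceil$ and $q=\lceil(1-\varepsilon)^{-(1+3\delta/4)/\theta}\rceil$. Draw $q$ independent uniform coalitions of $g$ machines.
\STATE For each coalition let $H=\sqrt{gn/p}\,(S-I)$, where $S$ is the average of its matrices $\tilde\Sigma_k$. Starting from a uniform unit vector, run $C\log p$ distributed iterations $v\leftarrow(H+5I)v/10$.
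\STATE Let $V$ be an orthonormal basis for the span of the $q$ results. Draw a uniform committee $\mathcal C$ of $\lfloor\min(K,\varepsilon/\theta^2)\rfloor$ machines and set $\hat u=\textsc{Vote}(\mathcal C,V)$.
\STATE Optionally, refine the estimate to $\hat u^+=\textsc{Vote}([K],\hat u)$.
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg}, all replies are rounded to precision $p^{-C}$. The method applies random sample consensus \citep{ransac} to machines instead of observations. A vote succeeds once the span of $V$ has constant correlation with $u$. A single honest coalition provides this, and the protocol never needs to know which coalition it was.

\section{Theory}

Table \ref{tab} summarizes the results. Faults alone do not change the order of the pooled threshold, and neither does limited communication. Together they replace $K$ by $\log K$.

\begin{table}[h]
\centering
\caption{Threshold for $l$ when $K$ is a small fixed power of $p$ and $\varepsilon\in(0,1/2)$ is fixed.}\label{tab}
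\begin{tabular}{lcc}
\toprule
& Whole matrices sent & $K\operatorname{polylog}(p)$ messages\\
\midrule
No faults & $\sqrt{c/K}$ & $\sqrt{c/K}$\\
$\varepsilon K$ faults & of order $\sqrt{c/K}$ (Lemma \ref{lem:vote}) & $\sqrt{c\log\{1/(1-\varepsilon)\}/\log K}$ (Corollary \ref{cor:thr})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Exact Cost of Closing the Gap}

Throughout, $c_0>0$ is a small absolute constant, which we do not optimize.

\begin{assumption}[Inside the gap]\label{ass}
We have $p/n\to c\in(0,\infty)$, $p^{-c_0}\le\theta\to0$ and $K\theta\to\infty$. The fraction $\varepsilon$ may depend on $p$, with $\varepsilon/\theta\to\infty$ and $\limsup\varepsilon<1/2$.
\end{assumption}

\begin{theorem}[Random coalitions]\label{thm:upper}
Under Assumption \ref{ass}, fix $\delta\in(0,1)$. Steps 1--3 of Algorithm \ref{alg} use $O\big(\theta^{-1}(1-\varepsilon)^{-(1+\delta)/\theta}\log^2p\big)$ messages, and under every attack $\ip{\hat u}{u}^2\to1$ in probability. Step 4 uses $O(K\log p)$ more messages and gives
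$$\|\hat u^+(\hat u^+)^\top-uu^\top\|_F=O_p\big(\{\theta\min(K,p)\}^{-1/2}\big).$$
\end{theorem}

For $K\le p$ this is the rate of pooled PCA without faults. Our main result is the converse.

\begin{theorem}[No protocol does better]\label{thm:lower}
Under Assumption \ref{ass}, fix $\delta\in(0,1)$ and let $u$ be uniform on the sphere. If
$$N\le\min\big\{\theta^{-1}(1-\varepsilon)^{-(1-\delta)/\theta},\ p^{c_0}\big\},$$
then for every protocol with $N$ messages there is an attack under which $\ip{\hat u}{u}^2\le p^{-1/2}$ with high probability.
\end{theorem}

The bound does not improve with $K$. It covers local eigenvectors, local linear solves, sketches and consistency checks, combined with any aggregation rule. Solving the two theorems for $l$ and for $\varepsilon$ gives the following corollaries.

\begin{corollary}[Phase transition]\label{cor:thr}
Fix $\varepsilon\in(0,1/2)$ and $\rho>0$. Let $p/n\to c$, $N\le p^{c_0}$, $\log\log p\ll\log N\ll K$ and $l=\rho\,l_*$. If $\rho>1$, some protocol with $N$ messages is consistent under every attack. If $\rho<1$, every such protocol has vanishing correlation with $u$ under some attack.
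\end{corollary}

\begin{corollary}[Breakdown point]
Let $p/n\to c$, $K\theta\to\infty$, $N\le p^{c_0}$ and $\log\log p\ll\log(N\theta)\ll1/\theta$. The largest number of faulty machines that a consistent protocol with $N$ messages can tolerate is $(1+o(1))K\theta\log(N\theta)$.
\end{corollary}

Thus the number of tolerable faults is set by the pooled signal-to-noise ratio $K\theta$, and it is a vanishing fraction of $K$.

\begin{remark}
The faulty machines do not need to be told $u$. They can use a draw $u'$ from its posterior given all the data. Then $\ip{\hat u}{u'}\to0$ by Theorem \ref{thm:lower}. Both $u$ and $u'$ are close to the pooled estimator up to sign, so $\ip{\hat u}{u}\to0$ as well.
\end{remark}

\subsection{Arbitrary Messages Leave Gaussian Posteriors}\label{sec:gauss}

As shown in Appendix \ref{app:lower}, the informative part of a machine's data is a rotation $O\in SO(p)$. Given $O$, the posterior of $\sqrt p\,u$ is $N(0,G)$ conditioned on a sphere, where
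$$G=G(O)=ODO^\top,\qquad \tr D=p,\qquad \|D-I\|_2=o(1).$$
Fix any such symmetric $D$, and let $\nu$ be the Haar measure on $SO(p)$. Put $\vartheta=\tr(D-I)^2/p$ and
$$Y=\big(G-I,\ (G-I)^2-\vartheta I\big),$$
viewed as a vector in the Euclidean space of pairs of symmetric matrices. A \emph{cell} is a Borel set $R$ with $\nu(R)>0$, such as the set of rotations that produce a given message. Let $\nu_R$ be the conditional law on $R$, and let $G_R$, $Y_R$ and $\mu_R(x)$ be the $\nu_R$-means of $G$, $Y$ and $\varphi_G(x)$. The map $Y$ is centered under $\nu$ and is $C\|D-I\|_2$-Lipschitz. Proposition \ref{prop:conc} and Jensen's inequality therefore give
\begin{equation}\label{eq:mean}
\|Y_R\|^2\lesssim\|D-I\|_2^2\,\log\{1/\nu(R)\}/p .
\end{equation}

\begin{definition}[Regular cell]
Let $r=p^{-1/3}$. A cell $R$ is \emph{regular} if $\nu_R(\ip{a}{Y-Y_R}>r)\le\exp(-p^{1/4})$ for every unit vector $a$.
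\end{definition}

\begin{theorem}[Gaussian posterior]\label{thm:gauss}
There is a number $\kappa\asymp1$, depending only on $D$, with the following property. Let $R$ be regular with $\nu(R)\ge\exp(-p^{11/10})$. Then there is a set $\mathcal N_R$ of $N(0,G_R)$-measure $O(\exp(-p^{1/8}))$ such that
$$\mu_R(x)=\kappa\,\varphi_{G_R}(x)\{1+O(p^{-1/5})\}$$
for all $x\notin\mathcal N_R$ with $|x^\top G_R^{-1}x-p|\le p^{1/4}$.
\end{theorem}

The error is multiplicative, and the exceptional set is very small. The approximation therefore stays valid after the other machines have moved the posterior. Any protocol can be refined to have regular cells at the cost of doubling its budget.

\subsection{Cancelling the Signal}

Theorem \ref{thm:gauss} reduces machine $k$ to a matrix $B_k$ with $\|B_k\|_2^2\le(1+o(1))\theta$. This matrix carries the components of $u$ along known directions into components along new directions. The honest network amplifies by $(I-\sum_kB_k)^{-1}$, which can be exponentially large. The next result shows how a few machines can prevent this.

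Fix an ordered orthogonal decomposition of $\R^p$ into blocks. Let $B_1,\dots,B_N$ be strictly block lower triangular with mutually orthogonal ranges, and let $B=\sum_kB_k$. Let $\omega_1,\dots,\omega_N$ be independent Poisson processes of rate one. For $\bar\theta,\tau>0$, define
\begin{equation}\label{eq:flow}
\begin{aligned}
\Phi(s)&=I+\frac1{\bar\theta}\sum_kB_k\int_0^sM(z-)\{dz-d\omega_k(z)\},\\
M(s)&=\Phi(s)-\frac1{\bar\theta}\int_0^sM(z)\,dz,
\end{aligned}
\end{equation}
and put $\Phi=\Phi(\tau)$ and $V_k=\bar\theta^{-1}\int_0^\tau M(z-)\,d\omega_k(z)$.

\begin{proposition}[Poisson cancellation]\label{prop:flow}
We have $\sup_{s\le\tau}\|M(s)\|_2\le2\sup_{s\le\tau}\|\Phi(s)\|_2$ and
\begin{equation}\label{eq:id}
\Phi-\sum_kB_k(\Phi-V_k)=I-BM(\tau).
\end{equation}
If $\|B_k\|_2^2\le\bar\theta$ for all $k$, then
$$\E\|BM(\tau)\|_F^2\le e^{-\tau/\bar\theta}\|B\|_F^2,\qquad \E\sup_{s\le\tau}\|\Phi(s)-I\|_F^2\le4\|B\|_F^2/\bar\theta .$$
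\end{proposition}

By \eqref{eq:id}, if each machine $k$ subtracts $V_k$ from its input, the network amplifies only by about $\Phi$. The correction $V_k$ vanishes unless the clock $\omega_k$ rings, so only a fraction $1-e^{-\tau}$ of the machines must cheat. Setting this fraction to $\varepsilon$ turns $e^{-\tau/\bar\theta}$ into $(1-\varepsilon)^{1/\bar\theta}$.

\section{Discussion}

Consensus closes the local phase transition gap only as far as an entirely honest coalition can be found by chance. Within the range of Theorem \ref{thm:lower}, no way of encoding, cross-checking or aggregating messages changes the exponent.

The result has limits. We treat one Gaussian spike, and we do not study the running time of \textsc{Vote}. The lower bound stops at $p^{c_0}$ messages, and it charges a short reply as a full message. The cost between this budget and that of sending whole matrices remains open. The attack also reads the honest machines' data, as the Byzantine model allows. We do not know whether keeping the data secret lowers the threshold.

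\appendix

\section{Proof of Theoretical Results}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{lemma}[One robust round]\label{lem:vote}
Let $\mathcal C$ be independent of the data, with $|\mathcal C|=s\to\infty$. Suppose that with high probability its faulty fraction is at most a constant $\varepsilon'<1/2$. Then for any $V$, even one that depends on the data, $\hat u=\textsc{Vote}(\mathcal C,V)$ satisfies
$$\|V^\top u\|\cdot\|\hat u\hat u^\top-uu^\top\|_F=O_p\big(\{\theta\min(s,p)\}^{-1/2}\big).$$
\end{lemma}

\begin{proof}
Let $b=C_1\{n^{-1/2}+\sqrt{p/(sn)}\}$ and $\psi(z)=\min(|z|/b,1)$. Consider
$$\sup_{\|v\|=\|w\|=1}\ \frac1s\sum_{k\in\mathcal C}\psi\big(w^\top(\tilde\Sigma_k-\Sigma)v\big).$$
Each summand has mean $O(1/(b\sqrt n))$. By symmetrization and contraction, the centered supremum has mean at most $Cb^{-1}\E\|s^{-1}\sum_k\tilde\Sigma_k-\Sigma\|_2\lesssim b^{-1}\sqrt{p/(sn)}$. By bounded differences, the display is at most $C/C_1+o_p(1)$.

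Take $C_1$ large. With high probability, for all $v$ and $w$, at most $(1/2-\varepsilon')s/2$ machines then have $|w^\top(\tilde\Sigma_k-\Sigma)v|>b$. Rounding is negligible, except at the $o_p(s)$ machines with $\|\tilde\Sigma_k\|_2>p$. Every median is thus within $2b$ of $w^\top\Sigma Va$, so $\|\hat Z-\Sigma V\|_2\le4b$. Since $\Sigma V-V=l\,u(V^\top u)^\top$ and $b/l\asymp\{\theta\min(s,p)\}^{-1/2}$, Wedin's perturbation bound finishes the proof.
\end{proof}

A coalition is honest with probability at least
$$\{1-\varepsilon K/(K-g)\}^g=(1-\varepsilon)^{(1+\delta/2+o(1))/\theta}.$$
Since $\varepsilon/\theta\to\infty$, one of the $q$ coalitions is honest with high probability. Take the first one, and let $a=\sqrt{1+\delta/2}$. Note that $l\sqrt{gn/p}\to a$ and $p/(gn)\to0$. By Proposition \ref{prop:gauss}(b), with high probability $\|H\|_2\le4$ and the compression of $H$ to $u^\perp$ has norm at most $2+o(1)$.

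Bidiagonalize the coalition's data starting from $u$ \citep{de,bv}. This shows that $gnS$ is orthogonally similar to $T^\top T$, where $T$ is upper bidiagonal with independent entries. The diagonal is $\sqrt{1+l}\,\chi_{gn},\chi_{gn-1},\dots$, and the superdiagonal is $\chi_{p-1},\chi_{p-2},\dots$. Each fixed leading block of the resulting form of $H$ converges in probability to that of the tridiagonal matrix with diagonal $(a,0,0,\dots)$ and off-diagonal entries $1$. This matrix has the eigenvector $(a^{-i})_{i\ge0}$ with eigenvalue $a+1/a=:2+3\beta>2$. Hence $\lambda_1(H)\ge2+3\beta-o_p(1)$.

With high probability, the starting vector has overlap at least $1/p$ with the top eigenvector of $H$. After $C\log p$ iterations, the normalized iterate $v$ then satisfies $v^\top Hv\ge2+2\beta$. Rounding does not affect this, because the iteration is a contraction and its iterates have norm at least $p^{-O(1)}$. On the other hand, $v^\top Hv\le2+\beta+12|\ip uv|$. Thus $\|V^\top u\|\ge\beta/12$.

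The committee has faulty fraction at most $\varepsilon+o_p(1)$, and $\theta|\mathcal C|\to\infty$. Applying Lemma \ref{lem:vote} twice gives both error bounds. Steps 2 and 3 use $O(qg\log^2p+q|\mathcal C|\log p)$ messages. This is within the stated budget because $\theta|\mathcal C|\le\varepsilon/\theta\lesssim(1-\varepsilon)^{-\delta/(4\theta)}$. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}

Put $m=p^{1/10}$ and $J=p^{1/8}$. Let $\mu=\mu_{SO(p)}$, and let $\tilde\mu$ be the image of $\mu_R$ under $x\mapsto G_R^{-1/2}x$. We use the same symbols for densities and for their measures. The plan is to compare $\tilde\mu$ with $\mu$ by interpolating between their random covariance matrices.

\paragraph{Coupling.}
If $\nu_R(A)\ge e^{-p}$, then $\nu(A)\ge e^{-2mp}$. By Proposition \ref{prop:conc}, the $C\sqrt m$-neighborhood of $A$ then has $\nu$-measure at least $1-e^{-p}$. Proposition \ref{prop:strassen} gives a coupling of $O_0\sim\nu$ and $O_1\sim\nu_R$ with $\|O_0-O_1\|_F\le C\sqrt m$, except with probability $e^{-p}$. Define
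$$G_0=G(O_0),\qquad S=G_R^{-1/2}G(O_1)G_R^{-1/2}-G_0 .$$
We always have $\|S\|_2=o(1)$. By \eqref{eq:mean}, $\|S\|_F^2\le Cm$ except with probability $e^{-p}$. Both terms of $S$ have mean $I$. Regularity of $R$ and Proposition \ref{prop:conc} therefore give
\begin{equation}\label{eq:Stail}
\Pp(|\ip aS|>3r)\le4\exp(-p^{1/4})\qquad\text{for each fixed $a$ with $\|a\|_F\le1$.}
\end{equation}

\paragraph{Interpolation.}
Fix a Borel set $E$, and let $h(y)=\Pp(y+\zeta/\sqrt2\in E)+e^{-J}$. Given the rotations, draw $y_s\sim N(0,G_0+sS-I/2)$, and let $f(s)=\E h(y_s)$ for $s\in[0,1]$. Then
$$f(0)=\mu(E)+e^{-J},\qquad f(1)=\tilde\mu(E)+e^{-J},\qquad f'(s)=\tfrac12\E\ip{\nabla^2h(y_s)}{S}.$$
Here $\nabla^2h(y)=2\E[1_E(y+\zeta/\sqrt2)(\zeta\zeta^\top-I)]$. For $\|a\|_F=1$, Proposition \ref{prop:gauss}(a) shows that $|\ip a{\zeta\zeta^\top-I}|$ has integral $O(z\log(e/z))$ over any event of probability $z$. Hence $\|\nabla^2h\|_F\lesssim Jh$. Let $a(y)=\nabla^2h(y)/\|\nabla^2h(y)\|_F$, with $a(y)=0$ if the Hessian vanishes. We claim that
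\begin{equation}\label{eq:dec}
\Pp(|\ip{a(y_s)}{S}|>5r)\le e^{-2J}.
\end{equation}

\paragraph{Decoupling.}
The difficulty in \eqref{eq:dec} is that $y_s$ depends on $S$. Let $S'=S+Z/\sqrt p$, where $Z$ is an independent standard Gaussian vector in the space of symmetric matrices. For a symmetric $T$, put $E_T=\{y:|\ip{a(y)}T|>4r\}$. Since $Z$ is independent of $(y_s,S)$, the left side of \eqref{eq:dec} is at most $2\Pp(y_s\in E_{S'})$.

Write $\gamma_O=N(0,G(O)-I/2)$ and $\alpha=\exp(-p^{1/4}/2)$. Call $T$ \emph{light} if $\int\gamma_O(E_T)\,d\nu(O)\le\alpha$. By \eqref{eq:Stail}, $\Pp(y\in E_{S'})\lesssim\alpha^2$ for each fixed $y$. Fubini's theorem and Markov's inequality show that $S'$ is light except with probability $O(\alpha)$.

For light $T$, the set $\mathcal O_T=\{O:\gamma_O(E_T)\le2\alpha\}$ has $\nu$-measure at least $1/2$. Let $\mathcal B$ be the set of pairs $(O,T)$ such that $T$ is light and $O$ is farther than $C_1\sqrt m$ from $\mathcal O_T$. By independence and Proposition \ref{prop:conc}, $\Pp\{(O_0,Z/\sqrt p)\in\mathcal B\}\le e^{-C_2mp}$, where $C_2\to\infty$ as $C_1\to\infty$. Given the rotations, the likelihood ratio of $S'$ with respect to $Z/\sqrt p$ has second moment $\exp(p\|S\|_F^2)$. For large $C_1$, Cauchy--Schwarz gives
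$$\Pp\{(O_0,S')\in\mathcal B,\ \|S\|_F^2\le Cm\}\le e^{(C-C_2)mp/2}\le e^{-p}.$$

Outside these exceptional events, there is $O\in\mathcal O_{S'}$ with $\|G_0+sS-G(O)\|_F^2\lesssim m$. For symmetric $A$ with $\|A\|_2\le1/2$, we have $\int\varphi_{I+A}^2/\varphi=\det(I-A^2)^{-1/2}\le\exp(\|A\|_F^2)$. Apply this after whitening $\gamma_O$, and use Cauchy--Schwarz again:
$$\Pp(y_s\in E_{S'}\mid O_0,O_1,Z)^2\le e^{Cm}\gamma_O(E_{S'})\le2e^{Cm}\alpha .$$
Since $m,J\ll p^{1/4}$, this proves \eqref{eq:dec}.

\paragraph{Conclusion.}
We have $h\le2$, $f\ge e^{-J}$ and $\|S\|_F\le\sqrt p$. Thus \eqref{eq:dec} gives $|f'|\lesssim J(rf+\sqrt p\,e^{-2J})\lesssim Jrf$. It follows that, for every $E$,
$$\tilde\mu(E)+e^{-J}=\{1+O(p^{-5/24})\}\{\mu(E)+e^{-J}\}.$$
Apply this to the sets $\{\tilde\mu>(1+p^{-1/5})\mu\}$ and $\{\tilde\mu<(1-p^{-1/5})\mu\}$. Since $5/24>1/5$, each has $\mu$-measure at most $e^{-J}$.

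The law $\mu$ is rotation invariant. In the notation of Lemma \ref{lem:dens}, $\mu(y)/\varphi(y)=f_D(\|y\|^2)/f_I(\|y\|^2)$. When $|\|y\|^2-p|\le p^{1/4}$, that lemma shows that this ratio is $\kappa\{1+O(p^{-1/4})\}$, with $\kappa=f_D(p)/f_I(p)\asymp1$. On this region, $\tilde\mu=\kappa\varphi\{1+O(p^{-1/5})\}$ outside a set of $N(0,I)$-measure $O(e^{-J})$. Substituting $y=G_R^{-1/2}x$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:flow}}

Identity \eqref{eq:id} follows by substituting the second line of \eqref{eq:flow} into the first. Solving the second line gives $M(s)=\Phi(s)-\bar\theta^{-1}\int_0^se^{-(s-z)/\bar\theta}\Phi(z)\,dz$, which yields the bound on $\|M(s)\|_2$.

The system is linear and has a Poisson number of jumps, so all moments are finite and $\Phi(s)$ is a martingale. For $\Gamma(s)=\E M(s)M(s)^\top$, It\^o's formula gives
$$\Gamma'=-\frac2{\bar\theta}\Gamma+\frac1{\bar\theta^2}\sum_kB_k\Gamma B_k^\top,\qquad\Gamma(0)=I .$$
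The ranges of the $B_k$ are orthogonal, so the sum has norm at most $\bar\theta\|\Gamma\|_2$, however many terms it has. Gronwall's inequality applied to $e^{2s/\bar\theta}\Gamma(s)$ gives $\|\Gamma(s)\|_2\le e^{-s/\bar\theta}$. This proves the first moment bound. It also gives
$$\E\|\Phi-I\|_F^2=\bar\theta^{-2}\int_0^\tau\sum_k\tr(B_k\Gamma B_k^\top)\,ds\le\|B\|_F^2/\bar\theta,$$
and Doob's inequality proves the second. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We study the protocol under a null law in which the transcript is independent of both $u$ and the faulty set. We then transfer the conclusion to the attacked protocol by bounding a likelihood ratio from below. Set
$$L=(N+1/\theta)\log p,\quad\eta=L^{-11},\quad\bar\theta=(1+\delta/3)\theta,\quad\tau=(1-\delta/3)\log\frac1{1-\varepsilon}.$$
The notation $L^{O(1)}$ hides an absolute exponent. We take $c_0$ so small that each of the finitely many such bounds below is at most $p^{1/100}$.

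Give each machine an independent Poisson clock, and make the machine faulty if its clock rings during $[0,\tau]$. Since $\varepsilon K\to\infty$, at most $\varepsilon K$ machines are faulty with high probability. Otherwise the attack is abandoned. Data and clocks are i.i.d., so we may number the machines in order of first contact and keep only the first $N$.

\paragraph{Step 1: reduction to rotations.}
For each machine draw an auxiliary $O\sim\nu$ and put $X^\circ=XO$. The law of $X^\circ$ does not depend on $u$. Condition on all the $X_k^\circ$ and on all the protocol's coins, so that the honest replies of machine $k$ are functions of $O_k$ and the past. With $x=\sqrt p\,u$, the conditional $\nu$-density of $O$ is proportional to $\exp(x^\top OAO^\top x/2)$, where
$$A=\frac{l}{(1+l)p}\big((X^\circ)^\top X^\circ-nI\big).$$
By Proposition \ref{prop:gauss}(b) and (c), with high probability all $N$ machines have $\|A\|_2\lesssim\sqrt\theta$ and $\tr A^2/p\le(1+o(1))\theta$. We assume this from now on.

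Choose $a$ with $|a-1|\le\|A\|_2$ so that $D=(aI-A)^{-1}$ has trace $p$. Then $\|D-I\|_2\lesssim\sqrt\theta$. The map $z\mapsto1/(a-z)$ is $(1+o(1))$-Lipschitz on the spectrum of $A$, so the eigenvalue variance $\vartheta$ of $D$ is at most $(1+o(1))\theta$. The notation of Section \ref{sec:gauss} now applies to each machine with its own $D$, and the density of $O$ is $\varphi_G(x)/\mu_{SO(p)}(x)$.

This density makes sense for every $x\in\R^p$. We let $x$ have law $\gamma=N(0,I)$ conditioned on the shell $\mathcal S=\{|\|x\|^2-p|\le1/p\}$, and set $u=x/\|x\|$. Evaluating the densities at this $x$ instead of $\sqrt p\,u$ changes their product by a factor $1+O(N/p)$, which we ignore.

\paragraph{Step 2: regular cells.}
Each machine has a current cell $R_k$. Initially it is $SO(p)$, which is regular by Proposition \ref{prop:conc}. When the machine speaks, split its cell according to the message. Then, while the part containing $O_k$ is not regular, split that part along a set $\{\ip a{Y-Y_R}>r\}$ that violates regularity. The resulting sequence of $N$ cells is the \emph{refined transcript}. It determines the messages and $\hat u$. The faulty machines can compute the honest machines' cells as the protocol runs.

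Let $\Pp_0$ be the law under which the $O_k$ are i.i.d.\ $\nu$, everyone follows the protocol, and the clocks are independent of the rest. Given the refined transcript so far, the $O_k$ are independent with laws $\nu_{R_k}$.

The messages contribute at most $Np$ to $\E_0\sum_k\log\{1/\nu(R_k)\}$. Let $\mathcal H$ be the contribution of the first $j$ extra splits, and stop the process after them. An extra split along a set of conditional probability $z>\exp(-p^{1/4})$ has entropy at most $z\log(e/z)\le2zp^{1/4}$. It raises the conditional mean of $\|Y_{R_k}\|^2$ by at least $zr^2$, and no split lowers that mean. By \eqref{eq:mean},
$$\frac{r^2}{2p^{1/4}}\,\mathcal H\le\E_0\sum_k\|Y_{R_k}\|^2\lesssim\frac{\theta(Np+\mathcal H)}p .$$
Since $r^2/p^{1/4}\gg1/p$, we get $\mathcal H\le Np$ for every $j$. Each extra split gains at least $r^2\exp(-p^{1/4})$, so their expected number is finite and the refinement terminates almost surely.

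Let $k_t$ be the speaker at step $t$, and let $R_t^-$ and $R_t^+$ be its cells before and after the step. Write $G_t^\pm=G_{R_t^\pm}$ and $(\Delta_t,\Delta_t')=Y_{R_t^+}-Y_{R_t^-}$. These are martingale increments, so
\begin{equation}\label{eq:energy}
\E_0\sum_t\big(\|\Delta_t\|_F^2+\|\Delta_t'\|_F^2\big)\lesssim\theta N .
\end{equation}
By Markov's inequality, with high $\Pp_0$-probability this sum is at most $L$ and every cell has measure at least $e^{-Lp}$. Theorem \ref{thm:gauss} then applies to all the cells.

By regularity, $\ip aY$ has variance at most $2r^2\|a\|^2$ under $\nu_{R_t^-}$. Let $U$ be a symmetric matrix determined by the clocks and the steps before $t$. Then $\|U\Delta_tU\|_F^2$ and $(\tr U\Delta_t)^2$ have conditional means at most $2r^2\|U\|_F^4$ and $2r^2\|U\|_F^2$. Except with probability $O(p^{-1/6})=o(1/N)$, we thus have
\begin{equation}\label{eq:fresh}
\|U\Delta_tU\|_F\le p^{-1/4}\|U\|_F^2,\qquad|\tr U\Delta_t|\le p^{-1/4}\|U\|_F .
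\end{equation}
The same holds for $\Delta_t'$.

\paragraph{Step 3: the linear network.}
Let $E_0=\{0\}$. Let $E_t$ be spanned by $E_{t-1}$ and the eigenvectors of $\Delta_t$ and $\Delta_t'$ whose eigenvalues exceed $\eta$ in modulus. Let $P_t$ be the projection onto $E_t$, and put
$$Q_t=P_t-P_{t-1},\qquad\Pi_k=\sum_{t:k_t=k}Q_t,\qquad B_k=\sum_{t:k_t=k}Q_t\Delta_tP_{t-1}(I-\Pi_k).$$
The $B_k$ have orthogonal ranges. They are strictly lower triangular for the blocks $Q_1,\dots,Q_N,I-P_N$. The rest of this step holds with high $\Pp_0$-probability.

We have $d:=\dim E_N\le L/\eta^2$. Let $\hat\Delta_t=P_t\Delta_tP_t-P_{t-1}\Delta_tP_{t-1}$, and define $\hat\Delta_t'$ in the same way. By \eqref{eq:fresh} with $U=P_{t-1}$,
\begin{equation}\label{eq:hat}
\|\Delta_t-\hat\Delta_t\|_2\le3\eta,\qquad\|\Delta_t'-\hat\Delta_t'\|_2\le3\eta .
\end{equation}
If $k_t=k$, the compressions of $\hat\Delta_t$ and $\hat\Delta_t'$ to $\ker\Pi_k$ vanish. So, for $\hat G_k=I+\sum_{t:k_t=k}\hat\Delta_t$, the compression to $\ker\Pi_k$ is the identity and the off-diagonal block is $B_k$. For a unit vector $v\in\ker\Pi_k$ and the final cell $R_k$, Jensen's inequality gives
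$$\|(G_{R_k}-I)v\|^2\le\int\|(G-I)v\|^2\,d\nu_{R_k}=\vartheta+\sum_{t:k_t=k}v^\top\Delta_t'v\le\vartheta+3N\eta .$$
Also $B_kv=(\hat G_k-I)v$ and $\|\hat G_k-G_{R_k}\|_2\le3N\eta=o(\theta)$. Hence $\|B_k\|_2^2\le\bar\theta$. Block inversion gives, for all $w$,
\begin{equation}\label{eq:schur}
w^\top(\hat G_k^{-1}-I)w=(\Pi_kw-B_kw)^\top S_k^{-1}(\Pi_kw-B_kw)-\|\Pi_kw\|^2,
\end{equation}
where the Schur complement $S_k$ has eigenvalues $1+o(1)$, uniformly in $k$.

\paragraph{Step 4: the attack.}
Define $M$, $\Phi$ and $V_k$ from the $B_k$ and the clocks by \eqref{eq:flow}. These matrices are block lower triangular, and $\Phi$ has identity diagonal blocks. Their first $t-1$ block rows depend only on the clocks and the steps before $t$. Put $\xi=\Phi^{-1}x$. Then $P_{t-1}\xi$ is known to the faulty machines before step $t$.

For the speaker $k=k_t$, define
$$\tilde x_t=x-P_{t-1}(I-\Pi_k)V_k\xi+Z_t\xi=:F_t\xi .$$
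If $k$ is honest, set $Z_t=0$. Then $V_k=0$ and $\tilde x_t=x$. If $k$ is faulty, choose $Z_t=P_{t-1}Z_tP_{t-1}$ with $\|Z_t\|_2\le\eta$ so that the compression of $F_t$ to $E_{t-1}$ has all singular values at least $\eta$. In either case $|\det F_t|\ge\eta^d$, and $\tilde x_t$ can be computed before step $t$.

A faulty machine behaves as if its spike were $\tilde x_t$. It moves from its cell $R$ to the successor $R'$ with probability
$$\frac{\nu(R')\,\mu_{R'}(\tilde x_t)}{\nu(R)\,\mu_R(\tilde x_t)},$$
and sends the corresponding message. By Bayes' rule, an honest machine's transitions obey the same formula. Given $x$, the joint law of the clocks and the refined transcript therefore has $\Pp_0$-density
\begin{equation}\label{eq:lr}
\mathcal L(x)=\prod_{t\le N}\mu_{R_t^+}(\tilde x_t)\big/\mu_{R_t^-}(\tilde x_t).
\end{equation}

Under $\Pp_0$ the $B_k$ are independent of the clocks, so Proposition \ref{prop:flow} applies. By \eqref{eq:energy} and the hypothesis on $N$,
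$$e^{-\tau/\bar\theta}\,\E_0\|B\|_F^2\lesssim\theta N(1-\varepsilon)^{(1-2\delta/3)/\theta}\le(1-\varepsilon)^{\delta/(3\theta)}\to0 .$$
The $N$ clocks ring at most $L$ times with high probability. Hence, with high $\Pp_0$-probability,
\begin{equation}\label{eq:good}
\|BM(\tau)\|_2\le\tfrac12,\quad\|\Phi\|_2\le L^2,\quad\max_k\|V_k\|_2\le2L^4,\quad\max_t\|F_t\|_2\le4L^4 .
\end{equation}

\paragraph{Step 5: a Gaussian integral.}
Work on the intersection of the events above, and define
$$\mathcal L_t(x)=\prod_{s\le t}\varphi_{G_s^+}(\tilde x_s)\big/\varphi_{G_s^-}(\tilde x_s).$$
We show that $\varphi\mathcal L_N$ is $1+o(1)$ times a Gaussian probability density. In the variable $\xi$, its precision matrix is
$$\Lambda=\Phi^\top\Phi+\sum_tF_t^\top\{(G_t^+)^{-1}-(G_t^-)^{-1}\}F_t .$$
Drop each $Z_t$, and replace each $G_t^\pm$ by the corresponding partial sum of $\hat G_{k_t}$. By \eqref{eq:hat} and \eqref{eq:good}, this changes $\Lambda$ by $O(N^2L^8\eta)=o(1)$ in operator norm. The $t$-th difference of inverses is now supported on $E_t$. Put $W_k=\Phi-(I-\Pi_k)V_k$. Since $P_t(F_t-Z_t)=P_tW_{k_t}$, the sum telescopes to $\sum_kW_k^\top(\hat G_k^{-1}-I)W_k$. By \eqref{eq:id},
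$$\Pi_kW_k=\Pi_k\Phi,\qquad(\Pi_k-B_k)W_k=\Pi_k\{I-BM(\tau)\}.$$
Both $\Phi$ and $I-BM(\tau)$ have last block row $I-P_N$. Hence \eqref{eq:schur} yields
$$\xi^\top\Lambda\xi=\|\{I-BM(\tau)\}\xi\|^2+o(\|\xi\|^2),$$
and the eigenvalues of $\Lambda$ lie in $[1/5,3]$.

Call a matrix $T$ \emph{tame} if $\|T-I\|_F+|\tr(T-I)|\le L^{O(1)}$. Products of boundedly many tame matrices are tame. By Taylor expansion, so are the powers $-1$ and $-1/2$ of a symmetric tame matrix with spectrum in $[1/5,3]$. The $G_t^\pm$ are tame by \eqref{eq:mean}, since their trace is $p$. The matrices $\Phi$ and $F_t$ are tame by \eqref{eq:good}, since they differ from $I$ by rank at most $d$. It follows that $\Lambda$ is tame.

The same argument applies to the protocol stopped at any step $t$, because stopping keeps only the first $t$ block rows of $B$, $\Phi-I$ and $BM(\tau)$. Thus $\varphi\mathcal L_t$ is a constant $z_t$ times a centered Gaussian density, with $z_0=1$. Under the Gaussian law at time $t-1$, the vector $\tilde x_t$ has a tame covariance $C_t$, which is determined before step $t$. Gaussian integration gives
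$$\Big(\frac{z_{t-1}}{z_t}\Big)^2=\frac{\det G_t^+}{\det G_t^-}\,\det\big[I+C_t\{(G_t^+)^{-1}-(G_t^-)^{-1}\}\big]=\det(I-U_t\Delta_t),$$
where $U_t=(G_t^-)^{-1}(C_t-G_t^-)(G_t^-)^{-1}$.

Set $U_t=0$ where it is undefined, and apply \eqref{eq:fresh} with $U=U_t$. With high $\Pp_0$-probability, $|\tr U_t\Delta_t|\le p^{-1/4}L^{O(1)}$ for all $t$. By Weyl's inequality, the squared moduli of the eigenvalues of $U_t\Delta_t$ sum to at most the nuclear norm of $(U_t\Delta_t)^2$. That norm is at most $\|U_t\Delta_tU_t\|_F\|\Delta_t\|_F\le p^{-1/4}L^{O(1)}$. Expanding the logarithm of the determinant and summing over $t$ gives $z_N=1+o(1)$.

\paragraph{Step 6: change of measure.}
Let $\Omega$ be the intersection of all the events above, so $\Pp_0(\Omega)\to1$. Fix an outcome in $\Omega$. Let $\gamma_*$ be the law with density $\varphi\mathcal L_N/z_N$, under which $\xi=\Lambda^{-1/2}\zeta$. Let $\mathcal G$ be the set of $x$ such that $\ip{\hat u}x^2\le p^{1/4}$ and, for all $t$ and both signs,
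$$\big|\tilde x_t^\top(G_t^\pm)^{-1}\tilde x_t-\|x\|^2\big|\le p^{1/4}/2,\qquad\tilde x_t\notin\mathcal N_{R_t^\pm}.$$

We claim that $\gamma_*(\mathcal G^c)=O(p^{-3})$. First, $\ip{\hat u}x$ is Gaussian with variance $L^{O(1)}$. Second, each displayed quadratic form, written in $\zeta$, has a matrix that is a difference of tame matrices. Proposition \ref{prop:gauss}(a) bounds it by $L^{O(1)}$, except with probability $p^{-4}$. Third, the log density ratio of the law of $\tilde x_t$ to $N(0,G_t^\pm)$, evaluated at $\tilde x_t$, is
$$\tfrac12\big\{\tilde x_t^\top(G_t^\pm)^{-1}\tilde x_t-\|\zeta\|^2+\log\det G_t^\pm+\log\det\Lambda\big\}-\log|\det F_t| .$$
The same proposition, with $\log\det T\le\tr(T-I)$ and $|\det F_t|\ge\eta^d$, bounds this by $L^{O(1)}$, except with probability $p^{-4}$. Hence $\gamma_*(\tilde x_t\in\mathcal N_{R_t^\pm})\le p^{-4}+C\exp(L^{O(1)}-p^{1/8})$. A union bound proves the claim.

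The covariance $\Phi\Lambda^{-1}\Phi^\top$ of $\gamma_*$ is tame, so Lemma \ref{lem:dens} gives $\gamma_*(\mathcal S)=(1+o(1))\gamma(\mathcal S)\asymp p^{-3/2}$. On $\mathcal S\cap\mathcal G$, Theorem \ref{thm:gauss} applies to every factor of \eqref{eq:lr}. The constants $\kappa$ cancel, so $\mathcal L=\{1+O(Np^{-1/5})\}\mathcal L_N$ there. On the same set, $\ip{\hat u}u^2\le p^{-1/2}$. Under the attack, we conclude that
$$\Pp\big(\ip{\hat u}u^2\le p^{-1/2}\big)\ge\E_0\Big[\frac{1_\Omega}{\gamma(\mathcal S)}\int_{\mathcal S\cap\mathcal G}\varphi\,\mathcal L\Big]
\ge(1-o(1))\,\E_0\Big[1_\Omega\frac{\gamma_*(\mathcal S\cap\mathcal G)}{\gamma(\mathcal S)}\Big]\to1 .$$
This proves the theorem. \qed

\section{Some Useful Results}

\begin{proposition}[Haar concentration; {\citealp[Section 5.3]{meckes}}]\label{prop:conc}
If $f$ is centered and $1$-Lipschitz on $(SO(p),\|\cdot\|_F)$, then $\int e^{tf}d\nu\le e^{Ct^2/p}$ for all $t$. Consequently, if $m\ge1$ and $\nu(A)\ge e^{-mp}$, the points farther than $C\sqrt m$ from $A$ have measure at most $e^{-mp}$.
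\end{proposition}

\begin{proposition}[\citealp{strassen}]\label{prop:strassen}
Let $\nu_1,\nu_2$ be laws on a compact metric space, and let $A^b$ be the closed $b$-neighborhood of $A$. If $\nu_1(A)\le\nu_2(A^b)+\alpha$ for every closed $A$, there is a coupling whose two points are farther apart than $b$ with probability at most $\alpha$.
\end{proposition}

\begin{proposition}[Standard Gaussian bounds]\label{prop:gauss}
Let $Z$ be an $n\times p$ standard Gaussian matrix.

(a) For $t\ge1$, $\Pp(|\zeta^\top A\zeta-\tr A|>Ct\|A\|_F)\le2e^{-t}$ \citep{rv}.

(b) With probability at least $1-2e^{-t^2/2}$, the singular values of $Z$ lie within $\sqrt p+t$ of $\sqrt n$ \citep{ds}.

(c) If $n\asymp p$, then $\|Z^\top Z-nI\|_F^2$ has mean $np(p+1)$ and, by the Gaussian Poincar\'e inequality, variance $O(p^4)$.
\end{proposition}

\begin{lemma}[Radial densities]\label{lem:dens}
Let $f_T$ be the density of $\zeta^\top T\zeta$, where $T$ is positive semidefinite and at least half of its eigenvalues are at least $1/2$. Then
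$$\|f_T'\|_\infty\lesssim1/p,\qquad\|f_T-f_I\|_\infty\lesssim\{1+|\tr(T-I)|+\|T-I\|_F\}\,\frac{\log p}p .$$
If $\tr T=p$ and $\|T-I\|_2=o(1)$, then $f_T(p)\asymp p^{-1/2}$.
\end{lemma}

\begin{proof}
The characteristic function of $\zeta^\top T\zeta$ has modulus at most $(1+t^2)^{-p/8}$. It differs from that of $\|\zeta\|^2$ by at most $|t|\,\E|\zeta^\top(T-I)\zeta|$. Fourier inversion, split at $|t|=C\sqrt{(\log p)/p}$, gives the two displayed bounds. The last claim follows from the central limit theorem and the bound on $f_T'$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Acharya et~al.(2021)]{acharya} Acharya, J., Sun, Z., and Zhang, H. (2021). Robust testing and estimation under manipulation attacks. \emph{ICML}.

\bibitem[Austin(2018)]{austin} Austin, T. (2018). Measure concentration and the weak Pinsker property. \emph{Publ. Math. IH\'ES}, 128.

\bibitem[Baik et~al.(2005)]{bbp} Baik, J., Ben Arous, G., and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.}, 33.

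\bibitem[Bloemendal and Vir\'ag(2013)]{bv} Bloemendal, A. and Vir\'ag, B. (2013). Limits of spiked random matrices I. \emph{Probab. Theory Related Fields}, 156.

\bibitem[Charisopoulos and Damle(2022)]{cd} Charisopoulos, V. and Damle, A. (2022). Communication-efficient distributed eigenspace estimation with arbitrary node failures. arXiv:2206.00127.

\bibitem[Chen et~al.(2022)]{chen} Chen, X., Lee, J.~D., Li, H., and Yang, Y. (2022). Distributed estimation for principal component analysis: An enlarged eigenspace analysis. \emph{J. Amer. Statist. Assoc.}, 117.

\bibitem[Chen et~al.(2017)]{csx} Chen, Y., Su, L., and Xu, J. (2017). Distributed statistical machine learning in adversarial settings: Byzantine gradient descent. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 1.

\bibitem[Cheu et~al.(2021)]{cheu} Cheu, A., Smith, A., and Ullman, J. (2021). Manipulation attacks in local differential privacy. \emph{IEEE Symposium on Security and Privacy}.

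\bibitem[Dagan and Shamir(2018)]{dagan} Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. \emph{COLT}.

\bibitem[Davidson and Szarek(2001)]{ds} Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1.

\bibitem[Dudeja and Hsu(2022)]{dudeja} Dudeja, R. and Hsu, D. (2022). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.

\bibitem[Dumitriu and Edelman(2002)]{de} Dumitriu, I. and Edelman, A. (2002). Matrix models for beta ensembles. \emph{J. Math. Phys.}, 43.

\bibitem[Eldan(2018)]{eldan} Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.}, 28.

\bibitem[Fan et~al.(2019)]{fan} Fan, J., Wang, D., Wang, K., and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. \emph{Ann. Statist.}, 47.

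\bibitem[Fischler and Bolles(1981)]{ransac} Fischler, M.~A. and Bolles, R.~C. (1981). Random sample consensus. \emph{Comm. ACM}, 24.

\bibitem[Garber et~al.(2017)]{garber} Garber, D., Shamir, O., and Srebro, N. (2017). Communication-efficient algorithms for distributed stochastic principal component analysis. \emph{ICML}.

\bibitem[G\"o\"os et~al.(2017)]{gpw} G\"o\"os, M., Pitassi, T., and Watson, T. (2017). Query-to-communication lifting for BPP. \emph{FOCS}.

\bibitem[Li et~al.(2025)]{li} Li, Z., Zhang, X., and Zhou, W. (2025). Few-round distributed principal component analysis: Closing the statistical efficiency gap by consensus. arXiv:2503.03123.

\bibitem[Lugosi and Mendelson(2019)]{lm} Lugosi, G. and Mendelson, S. (2019). Near-optimal mean estimators with respect to general norms. \emph{Probab. Theory Related Fields}, 175.

\bibitem[Lamport et~al.(1982)]{lamport} Lamport, L., Shostak, R., and Pease, M. (1982). The Byzantine generals problem. \emph{ACM Trans. Program. Lang. Syst.}, 4.

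\bibitem[Meckes(2019)]{meckes} Meckes, E.~S. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.

\bibitem[Paul(2007)]{paul} Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica}, 17.

\bibitem[Rudelson and Vershynin(2013)]{rv} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 18.

\bibitem[Simchowitz et~al.(2018)]{simchowitz} Simchowitz, M., El Alaoui, A., and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}.

\bibitem[Singh and Vaswani(2023)]{sv} Singh, A.~P. and Vaswani, N. (2023). Byzantine-resilient federated PCA and low rank column-wise sensing. arXiv:2309.14512.

\bibitem[Strassen(1965)]{strassen} Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36.

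\bibitem[Yin et~al.(2019)]{yin} Yin, D., Chen, Y., Ramchandran, K., and Bartlett, P. (2019). Defending against saddle point attack in Byzantine-robust distributed learning. \emph{ICML}.

\end{thebibliography}
\end{document}
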